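# Two-Part Tariffs Earn a Constant Fraction of the Optimal Revenue When Equal-Cost Venues Compete in Service Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location-based app can tag a venue as a POI (place-of-interest), and the venue's infrastructure determines how many players come. Yu, Iosifidis, Shou, and Huang proved that a two-part tariff is optimal for one venue, and left competing venues open. We study any number $n$ of venues and any tie-free joint distribution of user values that is bounded above. Our model has complete information and congestion, but no network effect. Suppose that venues have equal costs and compete by guaranteeing service levels. Then two-part tariffs earn at least $0.317$ of the revenue of the best contract in some equilibrium, and explicit tariffs earn half that fraction in every equilibrium. No guarantee above $1/2$ is possible, and $1/2$ is exact against the best uniform service level. The same bounds hold for a manufacturer whose retailers compete in prices for unit-demand consumers. With unequal investment costs, the worst-case fraction is exactly $1/n$.

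## 1 Introduction

### 1.1 Motivations

An app such as Pokemon Go can earn advertising revenue from the players at a venue, while the venue pays for the Wi-Fi and chargers that they use. Yu et al. [1] showed how to align these interests. The app hands its advertising revenue to the venue as a per-player subsidy, and recovers the surplus through a lump-sum fee. This tariff only requires counting players, yet it earns as much as a contract that dictates the investment.

The first open problem in [1] concerns independently owned venues in the same area. There, the subsidy also rewards a venue for taking players from its neighbors, which brings the app nothing. A large subsidy causes wasteful competition, and a small one causes underinvestment. When profits are concave, first-order conditions can balance the two effects. However, demand at a venue depends on where homes, offices, and rivals happen to be, so concavity is hard to justify. Without it, a venue may jump from too little investment to too much as the subsidy rises.

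We therefore ask how much of the optimal revenue two-part tariffs can guarantee when demand has no regular shape.

### 1.2 Our Contributions

Our results concern the model of Section 3. It has complete information, no network effect, no initial infrastructure, and a common offline profit per player. The guarantees assume tie-free user values unless stated otherwise.

- *A universal guarantee.* When equal-cost venues compete in service levels, two-part tariffs earn a fraction $\rho\approx0.3178$ of the optimum in some equilibrium. Explicit tariffs earn $\rho/2$ in every equilibrium (Theorem 1). The same holds for price-setting retailers with unit-demand consumers (Corollary 1).
- *An unavoidable factor of two.* In some symmetric markets, every equilibrium of every tariff profile loses almost half of the optimum (Theorem 2). This matches our guarantee against uniform service levels.
- *Failure of the single-venue rule.* The subsidy of [1] can earn only an $O(1/\log n)$ fraction in a market with ties, whatever the fees (Proposition 1).
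- *The effect of unequal costs.* If investment costs differ by a factor $\kappa$, the worst-case loss has order between $\log\kappa/\log\log\kappa$ and $\log\kappa$. With unrestricted costs it is exactly $n$ (Theorem 3). It is also exactly $n$ when venues commit to capacities and ties are allowed (Theorem 4).

## 2 Literature Review

### 2.1 Investment Under Congestion

The closest work is [1], which treats one venue with uniform transportation costs. Johari et al. [2] study competitive investment under congestion. DiPalantino et al. [3] compare service-level guarantees with best-effort service, and we borrow that distinction. Neither paper has an upstream party that sets tariffs.

### 2.2 Two-Part Tariffs

Mathewson and Winter [4] study which vertical restraints coordinate competing retailers; see also the survey [5]. Ingene and Parry [6] show that a common two-part tariff generally cannot do so. This literature seeks exact coordination under structured demand. Worst-case bounds are known for price-only supply contracts [7], for linear contracts under limited liability [8], [9], and for welfare under platform fees [10]. We know of no earlier constant guarantee for two-part tariffs with competing agents and general demand.

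### 2.3 Approximation Techniques

Theorem 1 combines three known ideas:

- Nisan's observation that proportional discounts limit how far a buyer trades down (see [11]);
- the randomized deviation used in the smoothness analysis of first-price auctions [12];
- balanced posted prices [13].

The constant $1/\rho\approx3.15$ also arises in bilateral trade [14]. Theorem 2 uses loyal and mobile customers in the spirit of Varian [15]. Proposition 1 adapts a multiscale construction for unique coverage [16], and Theorem 4(b) follows Vetta's argument for utility games [17].

## 3 Model

### 3.1 App's Two-Part Tariffs

The app earns $\phi$ from each player who interacts with a POI. It publicly offers venue $i\in\{1,\dots,n\}$ a lump-sum fee $l_i\in\mathbb R$ and a per-player charge $p_i\in\mathbb R$. Its net revenue per player at venue $i$ is
$$w_i=\phi+p_i .$$
The tariff of [1] has $w_i=0$.

### 3.2 Venues' POI and Investment Choices

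Each venue decides whether to *join*, that is, to become a POI. A venue that refuses gets payoff $0$. Each player brings a venue an offline profit $b$, and we put $a=\phi+b>0$.

As in [1], a mass $y_i$ of players and an investment $I_i$ produce congestion $z_i=\delta y_i/I_i$, and the investment costs $k_iI_i$, where $\delta,k_i>0$. The venues have *equal costs* if all $k_i$ are equal.

Until Section 6, a venue that joins guarantees a service level $z_i\in(0,\infty]$ and supplies the capacity needed to meet it. The app and the venue then jointly earn the *margin* $m_i=a-k_i\delta/z_i$ per player. We treat $m_i$ as the venue's decision, so
$$z_i=k_i\,h(m_i),\qquad h(m)=\frac{\delta}{a-m}.$$
The function $h$ is convex and strictly increasing. The venue's *gross profit* is $(m_i-w_i)y_i$, and its payoff is its gross profit minus $l_i$.

### 3.3 Users' Types, Decisions, and Payoffs

There is a finite mass of nonatomic users. A user's type is $v\in[-\infty,\infty)^n$. The value $v_i$ is her gain from playing at an uncongested venue $i$, net of transportation cost. She visits a POI that maximizes $v_i-k_ih(m_i)$, or stays home and gets $0$.

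Values are bounded above, and their joint distribution is otherwise arbitrary. A market is *tie-free* if no $v_i$, and no difference $v_i-v_j$ with $i\ne j$, has an atom at a real number. In other markets, ties favor visiting and then the lowest index.

For $n=1$, this contains the model of [1] with no network effect, no initial investment, and offline utility $U\to0$.

### 3.4 Three-Stage Stackelberg Game

In Stage I, the app announces the tariffs. In Stage II, the venues simultaneously choose whether to join and at what margin. In Stage III, the users choose. An *equilibrium* is a mixed Nash equilibrium of Stage II.

The *joint surplus* is $\sum_i m_iy_i$. Let $W^*$ be its supremum over the venues' decisions and the users' optimal responses. Since venues can refuse, no contract earns the app more than $W^*$. In a tie-free market, contracts that dictate service levels earn exactly $W^*$. Let $R^*$ be the supremum of the app's expected revenue over all two-part tariffs and their equilibria.

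The *retail model* is the same game with $h(m)=m$ and $k_i=1$. The app is then a manufacturer, $w_i$ is its wholesale markup, and $m_i$ is the retail price minus the total unit cost. Retailers may have different unit costs, since these are absorbed into $v_i$.

## 4 Three-Stage Game Analysis

We proceed backward. All proofs are in the supplemental material.

A *target* is a set $S$ of venues with margins $m_i^*>0$. The *target users* of $i$ are those who visit $i$ when exactly the venues in $S$ join at these margins. Let $y_i^*$ be their mass, and put
$$W_i=m_i^*y_i^*,\qquad W=\sum_{i\in S}W_i .$$
Removing the venues with nonpositive margins never lowers the joint surplus. By continuity, a tie-free market therefore has a target with $W=W^*$. The app excludes venues outside $S$ by prohibitive fees.

Let $\lambda\approx1.1462$ be the positive root of $e^\lambda=\lambda+2$, and define
$$\beta=\frac1{1+\lambda}\approx0.4659,\qquad \rho=\beta(1-e^{-\lambda})=\frac1{2+\lambda}\approx0.3178 .$$

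### 4.1 Stage III: Users' Decisions

For a target user of $i$, put $\tau=m_j^*/m_i^*$ if she actually visits $j\in S$, and $\tau=0$ if she stays home.

**Lemma 1.** *Let costs be equal. Suppose that a target user of $i$ either stays home, or visits a venue $j$ with $m_j\ge\beta m_j^*$ and $\tau\le1$. If venue $i$ unilaterally joins at a margin below $(1-(1-\beta)\tau)\,m_i^*$, she visits $i$.*

Thus a user lost to a venue with a much smaller target margin is cheap to win back.

### 4.2 Stage II: Venues' POI and Investment Choices

We use three rules for the charges on $S$.

| Case | Condition on $S$ | $w_i$ | Constant $\gamma$ |
|---|---|---|---|
| A | equal costs | $\beta m_i^*$ | $\rho$ |
| B | equal target margins | $m_i^*/2$ | $1/2$ |
| C | costs within a factor of 2 | $m_i^*/2$ | $1/8$ |

In an equilibrium, let $\pi_i$ be the supremum of venue $i$'s expected gross profit over its margins. Let $A_i$ be the expected net per-player revenue that the app collects from the target users of $i$, wherever they go.

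**Lemma 2.** *In each case, for any fees on $S$ and any equilibrium, $\pi_i+A_i\ge\gamma W_i$ for all $i\in S$.*

Either a venue's target users already bring the app enough revenue, or the venue can profit by attracting them.

### 4.3 Stage I: App's Two-Part Tariffs

**Theorem 1.** *Fix a tie-free market and a target, and use the charges of Case A, B, or C.*

*(a) For suitable nonnegative fees, some equilibrium gives the app at least $\gamma W$.*

*(b) With the fees $l_i=\gamma W_i/2$, an equilibrium exists, and every equilibrium gives the app at least $\gamma W/2$.*

*In particular, $R^*\ge\rho W^*$ under equal costs.*

Under equal costs, the tariff in (b) is
$$p_i=-\phi+\beta m_i^*,\qquad l_i=\tfrac{\rho}{2}\,m_i^*y_i^* .$$
The app reduces the single-venue subsidy by about 47% of the target margin. The target need not be optimal, so the app can decentralize any plan that it is able to compute.

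**Theorem 2.** *For every $\varepsilon>0$, there is a symmetric tie-free market with equal costs, and a target with equal margins, such that every equilibrium of every tariff profile has joint surplus at most $(1/2+\varepsilon)W$.*

The app's revenue is at most the joint surplus. Hence the constant $1/2$ in Case B of Theorem 1(a) is exact.

Both theorems hold in the retail model with the same proofs.

**Corollary 1.** *Consider a manufacturer and price-setting retailers with constant unit costs. Consumers have unit demand, with tie-free values that are bounded above. Public two-part tariffs earn at least $\rho$ times the vertically integrated profit in some equilibrium. Thus dictating retail prices raises the manufacturer's best equilibrium profit by a factor of at most $3.15$. In some markets, the factor is at least $2-\varepsilon$.*

## 5 Guidelines for Collaboration

### 5.1 Influence of the Subsidy

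One might hope to keep the subsidy of [1] and limit competition through the fees alone. This gives no constant guarantee.

**Proposition 1.** *For $n=2^d$, there is an equal-cost market (with ties) such that, if $p_i=-\phi$ for all $i$, every equilibrium under any fees has joint surplus at most $26W^*/d$.*

### 5.2 Influence of Investment Costs

Let $\kappa=\max_i k_i/\min_i k_i$.

**Theorem 3.** *(a) Every tie-free market satisfies*
$$\frac{R^*}{W^*}\ge\max\left\{\frac1n,\ \frac1{8(1+\log_2\kappa)}\right\}.$$
*(b) For every $n$ and $0<\eta\le1/100$, some tie-free market with $\kappa\le(500/\eta^4)^n$ satisfies*
$$\frac{R^*}{W^*}\le\frac{1+3\eta}{n}+2\eta .$$

Letting $\eta\to0$ shows that $1/n$ is exact. Taking $\eta=1/n$ bounds any guarantee by $O(\log\log\kappa/\log\kappa)$.

With unequal costs, a small cut in margin may relieve far more congestion at one venue than at another. A low-margin venue can then take users whom its rivals cannot afford to win back. The app limits this risk by choosing venues with similar costs.

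## 6 Two-Part Tariffs Under Capacity Competition

Suppose now that each venue commits to its spending $x_i=k_iI_i$. Congestion $z_i=k_i\delta y_i/x_i$ is then determined in the users' equilibrium, where indifferent users may split. A venue with $x_i=0$ receives no users. Venue $i$'s gross profit is $(a-w_i)y_i-x_i$. The benchmark $W^*$ is unchanged, and $R^*$ now refers to this game.

**Theorem 4.** *Under capacity competition with arbitrary costs:*

*(a) $R^*\ge W^*/n$ in every market.*

*(b) In a tie-free market, $R^*\ge\mu W/4$ for every target with $W>0$, where $\mu=W/(a\sum_i y_i^*)$.*

*(c) For every $n$ and $\varepsilon>0$, some market with finitely many user types has $R^*\le(1/n+\varepsilon)W^*$.*

The number $\mu$ is the share of revenue left after investment costs. So in tie-free markets, a large loss requires thin margins.

## 7 Conclusion

Competition among venues destroys the exact optimality of two-part tariffs. Under equal costs and service-level guarantees, however, the loss is bounded by a constant, regardless of the number of venues and the shape of demand.

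Three questions remain open. The best constant under equal costs lies between $0.3178$ and $1/2$, and we have not determined it. We do not know whether a constant holds under capacity competition with equal costs and thin margins. Finally, our guarantees do not cover network effects or user-dependent offline profits.

# Supplemental Material

We use Glicksberg's theorem [18]: a game with finitely many players, compact metric action spaces, and continuous payoffs has a mixed Nash equilibrium.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $u^*=v_i-k_ih(m_i^*)\ge0$ be the user's target payoff. If she stays home, any margin below $m_i^*$ gives her a positive payoff and wins her.

Suppose that she visits $j$. Her target choice gives $v_j-k_jh(m_j^*)\le u^*$, so her current payoff is at most
$$u^*+k_j\,[h(m_j^*)-h(m_j)].\tag{1}$$
Put $\Delta=(1-\beta)m_j^*=(1-\beta)\tau m_i^*$. Since $m_j^*\le m_i^*$ and $h$ is convex,
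$$h(m_j^*)-h(m_j)\le h(m_j^*)-h(m_j^*-\Delta)\le h(m_i^*)-h(m_i^*-\Delta).$$
As $k_j=k_i$, her current payoff is at most $v_i-k_ih(m_i^*-\Delta)$. Any smaller margin at $i$ gives her strictly more. ∎

**Proof of Lemma 2.** A margin below $w_j$ loses money on every visitor, whereas the margin $w_j$ loses nothing. In equilibrium, therefore, almost surely every venue with a positive mass of visitors has $m_j\ge w_j$.

The deviations below have margins at least $w_i$, so we may count only the profit from the target users of $i$. They do not depend on the realized actions. It thus suffices to fix a realization and one such user, and show that the deviation profit from her plus the app's original revenue from her is at least $\gamma m_i^*$.

**(Case A)** Draw $X$ with density $1/(\lambda(1-x))$ on $[0,1-e^{-\lambda}]$. Let venue $i$ choose the margin $(1-(1-\beta)X)m_i^*$, which earns $(1-\beta)(1-X)m_i^*$ per visitor. By Lemma 1, it wins the user whenever $X>\tau$. Since $(1-\beta)/\lambda=\beta$, its expected profit from her is at least
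$$\beta m_i^*\,(1-e^{-\lambda}-\tau)^+ .$$
The app collects $\beta\tau m_i^*$ from her. The sum is at least $\beta(1-e^{-\lambda})m_i^*=\rho m_i^*$.

**(Case B)** If she visits any venue, the app collects $m_i^*/2$. Otherwise every margin below $m_i^*$ wins her, with profit tending to $m_i^*/2$ as the margin tends to $m_i^*$.

**(Case C)** Let venue $i$ choose $3m_i^*/4$. If $\tau\ge1/4$, the app collects at least $m_i^*/8$. If $\tau<1/4$, then by (1) her payoff exceeds $u^*$ by at most
$$2k_i\,h'(m_i^*/4)\,\frac{\tau m_i^*}{2}<k_i\,h'(m_i^*/4)\,\frac{m_i^*}{4}\le k_i\,[h(m_i^*)-h(3m_i^*/4)].$$
So the deviation wins her and earns $m_i^*/4$. ∎

## B Proof of Theorem 1

Margins below $w_i$ are never better than $w_i$, and sufficiently high margins attract nobody. We may therefore look for equilibria with margins in compact intervals. Payoffs are continuous because the market is tie-free.

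**(a)** Take an equilibrium of the game in which all venues in $S$ must join, and set $l_i=\pi_i\ge0$. Each venue then gets $0$, so the profile remains an equilibrium when refusal is allowed. Different venues have disjoint sets of target users, and all $w_i$ are nonnegative. By Lemma 2, the app earns at least $\sum_i(\pi_i+A_i)\ge\gamma W$.

**(b)** An equilibrium exists, with refusal added as an isolated action. Consider any equilibrium. If $\pi_i>l_i$, venue $i$ joins with probability one and pays $\gamma W_i/2$. Otherwise Lemma 2 gives $A_i\ge\gamma W_i/2$. Summing over $i$ proves the claim. ∎

## C Proof of Theorem 2

Fix $\varepsilon<1/4$. Choose $\eta>0$ small relative to $\varepsilon$, put $s=\eta^2$, and then choose $n$ large. Constants in $O(\cdot)$ are absolute. We prove the ratio $1/2+\varepsilon+O(\eta)$, which suffices.

**(Step 1) We construct the market.** Take $k_i=1$. Measure margins in units of $\sigma$, and shift and scale the values so that $h$ is replaced by
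$$g(m)=\frac{h(\sigma m)-h(0)}{\sigma h'(0)} .$$
Choose $\sigma$ so small that $|g(m)-m|\le s/4$ on $[-2,2/\eta]$.

Each venue $i$ has its own group of users.

- *Loyal users* have mass $(1/4+\varepsilon)\eta$. Their nominal value is $1/\eta$ at $i$ and $-\infty$ elsewhere.
- *Regular users* have mass $1$. Their nominal value is $1$ at $i$ and $1-D$ at every other, *foreign*, venue. Here $\Pr(D\ge x)=1/(4x)$ for $x\ge1/4$.

Actual values add independent uniform noise on $[0,s/4]$, so the market is tie-free. A *nominal payoff* is a nominal value minus a margin, or $0$ for staying home.

For margins in $[-2,2/\eta]$, a nominal advantage of at least $s$ implies strict preference. The preference persists if the better option's margin falls or the worse option's margin rises. We use these facts throughout. In particular, the common margin $1-s$ gives $W\ge(1-s)n$.

**(Step 2) We bound the realized surplus.** Fix any tariffs and any equilibrium. Put $m_i=\infty$ if $i$ refuses, and let $L=\min_i m_i$. Call $i$ *central* if $1/2\le m_i<1+s$, and let $C$ count the central venues.

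The loyal users of $i$ yield at most $1/4+\varepsilon+O(\eta)$, and at most $O(\eta)$ if $m_i<1+s$. Regular users never visit a venue with margin at least $1+s$. For the regular users of $i$, we have three further bounds.

- If $m_i<1/2$, they visit no venue with margin at least $1/2$, so they yield at most $1/2$.
- Suppose $m_i\ge1+s$. Those who visit a venue yield less than $\max\{L,0\}+s$ each. If $L\le0$, the total is at most $s$. If $L>0$, visiting requires $D<x:=1-L+s$. The total is then zero for $x\le1/4$, and otherwise at most
$$(1-x+2s)\Big(1-\frac1{4x}\Big)\le\frac14+2s .$$
- Suppose $i$ is central and $L<0$. Visiting $i$ requires $D>m_i-s$, and those who go elsewhere yield less than $s$ each. The total is at most $1/4+O(\eta)$.

Hence the joint surplus is at most
$$\big(1/2+\varepsilon+O(\eta)\big)n+C\,\mathbf 1_{\{L\ge0\}}.$$
It remains to show that $\mathbb E[C\,\mathbf 1_{\{L\ge0\}}]<\eta n$. Suppose otherwise.

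**(Step 3) We select a venue with a small profit.** Let $q_i$ be the probability that $i$ is central, and suppose $q_i>0$. Equilibrium actions are best responses, so the expected gross profit of $i$ conditional on being central is $\pi_i$. A central venue serves its loyal users and $\pi_i\ge0$, so $w_i<2$. The margin $1/\eta-1$ wins all its loyal users, which gives
$$\pi_i\ge1/4+\varepsilon-O(\eta).\tag{2}$$

Let $G=\{i:q_i>0,\ \pi_i\le\sqrt n\,(2-w_i)\}$. We have $q_i\pi_i\le(2-w_i)\,\mathbb E y_i$, and the total user mass is at most $2n$. Thus $\sum_{i\notin G}q_i\le2\sqrt n$, and
$$Q:=\sum_{i\in G}q_i\ge\eta n/2 .$$

Let $o\in G$ have the smallest $w_i$. We claim that $w_o\ge-1$. Otherwise, let $o$ deviate to the margin $-1/2$. When $L\ge0$, it wins the regular users with $D\le1/2$ from every central venue's group, and these have mass $1/2$ per group. So
$$\pi_o\ge(-1/2-w_o)\,\eta n/2\ge(2-w_o)\,\eta n/12,$$
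which contradicts $o\in G$ for large $n$.

Consequently $\pi_o\le3\sqrt n$, and a central venue in $G$ earns at most $3$ per visitor.

**(Step 4) We use the fact that $o$ does not gain by undercutting.** Let $Z$ be the event $L>w_o+2s$. Let $F$ be the mass of users at foreign venues, and let $C'$ count the central venues with $m_i>w_o+1/4+\eta$.

Let $o$ deviate to $w_o+s$. On $Z$, it wins every user counted in $F$. From each group counted in $C'$, it also wins the regular users with $D\le1/4+\eta/2$, whose mass is at least $\eta$. Since it earns $s$ per visitor,
$$\mathbb E[F\mathbf 1_Z]\le\frac{3\sqrt n}{s},\qquad \mathbb E[C'\mathbf 1_Z]\le\frac{3\sqrt n}{s\eta}.\tag{3}$$

Now consider the gross profits of the central venues in $G$.

- Loyal users contribute $O(\eta)$ per venue.
- On $Z$, foreign visitors contribute at most $3F$ in total. Outside $Z$, a venue with foreign visitors has $m_i<w_o+3s\le w_i+3s$. They then contribute at most $3sn$ in total.
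- On $Z$, a venue's own regular users contribute at most $1/4+\eta$, or at most $3$ if it is counted in $C'$.
- Outside $Z$, put $x=m_i-w_o$. If $x\le3s$, its own regular users contribute at most $3s$. Otherwise only those with $D>x-3s$ stay, and they contribute at most $x\min\{1,1/(4(x-3s))\}\le1/4+3s$.

Taking expectations and using (2) and (3), we obtain
$$Q\big(1/4+\varepsilon-O(\eta)\big)\le\sum_{i\in G}q_i\pi_i\le Q\big(1/4+O(\eta)\big)+3\eta^2n+O(\sqrt n/\eta^3).$$
Dividing by $Q\ge\eta n/2$ gives $\varepsilon\le O(\eta)+O(n^{-1/2}\eta^{-4})$. This contradicts the choice of $\eta$ and $n$. ∎

## D Proof of Proposition 1

There are $d$ classes of users, each of mass $1$. A user of class $c$ considers each venue independently with probability $q_c=2^{-c}$. She accepts any margin up to $1$, in suitable units, at the venues that she considers, and visits no others. The common margin $1$ gives $W^*\ge(1-1/e)d$.

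Fix an equilibrium with $w=0$. Let $\sigma_i$ be the probability that $i$ joins, and put $\Lambda=\sum_i\sigma_i$. The joint surplus is $\sum_i\sigma_i\pi_i$. Some users consider only $i$, so $0<\pi_i\le1$, and venues that join use margins in $(0,1]$.

At margin $m\le1$, the expected demand of $i$ is at most
$$\sum_c q_c\prod_{u\ne i}\big(1-q_c\Pr(m_u<m)\big),$$
and at any smaller margin it is at least this amount. Every factor lies in $[1/2,1]$, so $\pi_i\le2\pi_j$ for all $i,j$.

If $\Lambda\le2$, the surplus is at most $2$. Otherwise, rank the venues that join by margin and then by index. The expected number of pairs that join is at least $\Lambda(\Lambda-1)/2$. By averaging, some venue $j$ has a best-response margin at which at least $B=(\Lambda-1)/2$ rivals rank ahead of it in expectation. Therefore
$$\pi_j\le\sum_c q_ce^{-q_cB}\le2\int_0^\infty e^{-qB}\,dq=\frac4{\Lambda-1}.$$
The surplus is at most $8\Lambda/(\Lambda-1)\le16\le26W^*/d$. ∎

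## E Proof of Theorem 3

**(a)** Take an optimal target. Removing venues never lowers demand at the remaining ones. Dealing only with the venue of largest $W_i$, with $w_i=0$ and a fee equal to its maximum profit, earns at least $W^*/n$.

Alternatively, split the venues into at most $1+\log_2\kappa$ classes with costs within a factor of $2$. Keep the class with the largest target surplus, and apply Case C of Theorem 1.

**(b) (Step 1) We construct the market.** Normalize $a=\delta=1$, and put
$$\alpha=\eta^2/100,\qquad t_j=\eta^{j+1},\qquad k_j=K^j,\qquad K=500/\eta^4 .$$
A user has *reservation margin* $R$ at venue $j$ if $v_j=k_jh(R)$. Group $j$ has three kinds of users.

| Kind | Mass | Reservation margin at $j$ |
|---|---|---|
| loyal | $\eta^2/t_j$ | $t_j\,[1/\eta,\ 2/\eta]$ |
| regular | $1/t_j$ | $t_j\,[1,\ 1+\alpha]$ |
| marginal | $\eta/t_j$ | $t_j\,[1-3\alpha,\ 1-2\alpha]$ |

All users of group $j$ have reservation margins in $t_J[1-\alpha,1-\alpha/2]$ at each later venue $J>j$, and value $-\infty$ at earlier venues. Reservation margins are independent and uniform on these intervals.

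The margins $m_j=t_j$ give $W^*\ge n$. The total mass $M_j$ of groups $1,\dots,j$ is at most $(1+3\eta)/t_j\le2/t_j$.

Call $j$ *low* if $m_j\le t_j(1-2\alpha)$. Call it *high* if it refuses or $m_j>t_j(1+\alpha)$, and *intermediate* otherwise. Let $E_j$ be the event that some later venue is low.

A low venue $J>j$ offers groups $1,\dots,j$ a payoff of at least $k_J\alpha t_J\ge5k_jt_j/\eta$. At a nonnegative margin, venue $j$ offers them at most $k_j[h(2t_j/\eta)-h(0)]\le4k_jt_j/\eta$. So on $E_j$, venue $j$ has no visitors at nonnegative margins.

**(Step 2) In any equilibrium, almost surely $j$ is not intermediate unless $E_j$ occurs.** We use downward induction on $j$, and may assume $\Pr(E_j)<1$. Outside $E_j$, all later venues are almost surely high, so they attract nobody from groups $1,\dots,j$.

Write $t=t_j$ and $w=w_j$. We show that every intermediate margin $m$ has an alternative that is strictly better outside $E_j$. On $E_j$, both earn zero.

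- Suppose $t(1-3\alpha)-w>8\alpha t/\eta$. Moving to $t(1-3\alpha)$ loses at most $4\alpha tM_j\le8\alpha$ on existing visitors. It gains more than $8\alpha$ from the marginal users.
- Otherwise $m-w\le9\alpha t/\eta$, so $m$ earns at most $0.18\eta$. If $w\le2t$, the margin $t/\eta$ earns at least $\eta-2\eta^2$ from the loyal users, which is more. If $w>2t$, then $m$ makes a loss, while investing nothing earns zero.

This proves the claim.

**(Step 3) We bound the surplus.** Let $J$ be the last low venue, if there is one. Earlier venues yield at most $0$, and $J$ yields at most $t_JM_J\le1+3\eta$. Every remaining venue is high, serves only its loyal users, and yields at most $2\eta$. The joint surplus, and hence the app's revenue, is at most $1+3\eta+2\eta n$. ∎

## F Proof of Theorem 4

**(a)** Consider an outcome with demands $y^*$ and spending $x^*$. A venue that spends $x_i^*$ and has no rivals gets at least $y_i^*$ users. Otherwise its congestion would be lower than before, and all its former users would come.

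A lone venue's demand $y(x)$ is nondecreasing, $y(x)/x$ is nonincreasing, and $y(x)\to0$ as $x\to0$. Demand is therefore continuous, and a best response exists. Exclusive dealing with $w_i=0$ now earns $W^*/n$, as in Theorem 3(a).

**(b) (Step 1) We compare spending profiles.** The users' equilibrium exists by Brouwer's theorem. Let $x'\ge x$, and let $T$ be the set of venues that are strictly more congested under $x'$. Almost every user who chooses $T$ under $x'$ also does so under $x$. But if $T$ is nonempty, $y_j=x_jz_j/(k_j\delta)$ implies that demand in $T$ is strictly larger under $x'$. Hence $T$ is empty.

It follows that total demand $Y$ weakly rises, and that demand weakly falls at every venue whose spending is unchanged. Taking $x'=x$ gives uniqueness. Limits of user equilibria are user equilibria, so $y(x)$ is continuous and Glicksberg's theorem applies.

Let $x^*$ be the target spending, $Y^*=\sum_iy_i^*$, and $\bar x=\max\{x,x^*\}$ coordinatewise. Then
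$$\sum_iy_i(x_i^*,x_{-i})\ge\sum_{i:\,x_i<x_i^*}y_i(\bar x)=Y(\bar x)-\sum_{i:\,x_i\ge x_i^*}y_i(\bar x)\ge Y^*-Y(x).$$

**(Step 2) We choose the tariffs.** Normalize $a=1$, so that $\sum_ix_i^*=(1-\mu)Y^*$. Set $w_i=w=\mu/2$ on $S$. Take an equilibrium in which all of $S$ joins, with fees equal to gross profits. The deviations to $x_i^*$ show that the total gross profit $\Pi\ge0$ satisfies
$$\Pi\ge(1-w)(Y^*-\mathbb EY)-(1-\mu)Y^*=wY^*-(1-w)\,\mathbb EY .$$
Since $w\le1/2$, the app earns
$$\Pi+w\,\mathbb EY\ge\frac{w}{1-w}\,\Pi+w\,\mathbb EY\ge w^2Y^*=\frac{\mu W}{4}.$$

**(c) (Step 1) We adapt the market of Section E.** Put every reservation margin at the left endpoint of its interval. Increase $K$ until $k_J\alpha t_J>2k_j$ for all $J>j$. We still have $W^*\ge n$.

For venue $j$, write $t=t_j$, $M=M_j$, and $\ell=\eta^2/t$. Its realized margin is $1-x/y$. Define
$$x^H=\ell\,(1-t/\eta),\qquad x^L=M\,\big(1-t(1-3\alpha)\big).$$
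Call $j$ *high* if $x_j\le x^H$, *low* if $x_j\ge x^L$, and *intermediate* otherwise. Define $E_j$ as before.

A low venue has margin at most $t(1-3\alpha)$. All values at venue $j$ are at most $2k_j$, so on $E_j$ venue $j$ has no visitors.

Suppose that all venues after $j$ are high. Then each of them is closed or has margin at least its own $t/\eta$. Indeed, going down from venue $n$, a smaller margin would attract all the venue's loyal users and imply spending above its $x^H$. These venues therefore attract only their own loyal users.

**(Step 2) We exclude intermediate spending outside $E_j$.** We again use downward induction, so all later venues are high outside $E_j$. There, spending $x^H$ gives demand $\ell$ and surplus $\eta$. Spending $x^L$ gives demand $M$ and surplus $t(1-3\alpha)M$. The line through these two points is
$$c(y)=t(1-3\alpha)\,y+\big(\eta-t(1-3\alpha)\ell\big)\frac{M-y}{M-\ell}.$$

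An intermediate $x$ gives $y\in[\ell,M]$. We check that $y-x<c(y)$.

- If $y=\ell$, this follows from $x>x^H$.
- If $y>\ell$ and no marginal users of group $j$ come, the margin is at most $t$ and $y\le M-\eta/t$. Then $y-x\le t(1-3\alpha)y+6\alpha$. The second term of $c(y)$ is at least $\eta^2(1-\eta)/2>6\alpha$.
- If some of these marginal users come, the margin is at most $t(1-3\alpha)$. Then $x<x^L$ forces $y<M$, so the second term of $c(y)$ is positive.

Put $w'=1-(1-w_j)(1-\Pr(E_j))$. If $\Pr(E_j)<1$, the venue's expected gross profit equals the expectation of $y-x-w'y$ conditional on the complement of $E_j$. The function $c(y)-w'y$ is affine, so one of $x^H$ and $x^L$ is strictly better than any intermediate $x$.

Step 3 of Section E now bounds the joint surplus by $1+3\eta+2\eta n$. Choosing $\eta$ small proves (c). ∎
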